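# ATTENTION HEADS ANSWER EVERY $k$-TOKEN QUERY IN ALMOST LINEAR DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention head of almost linear dimension can answer every relational query on $k$ tokens. In the threshold dot-product model of hard attention, this $k$-extension property requires dimension at least $k$ and more than $2^k$ tokens. The best previous construction, with Gaussian embeddings, uses dimension $O(k^2)$ and $2^{O(k)}$ tokens. We construct a symmetric head at threshold zero, of dimension $k\,2^{O(\sqrt{\log k})}=k^{1+o(1)}$, on any number $n\ge 2^{(1+o(1))k}$ of tokens. One head therefore attains the exponents of both lower bounds. The same dimension suffices for tournaments. We also show that Gaussian heads need dimension $\Theta(k^2)$, which removes a logarithmic factor from the known lower bound. Whether dimension $O(k)$ is attainable remains open.

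## 1 INTRODUCTION

Answering all queries on $k$ tokens does not take quadratic dimension. A head assigns a vector to each token, and joins two tokens when their inner product reaches a threshold (Reiterman et al., 1989; Fiduccia et al., 1998). A query names $k$ tokens and asks for another token adjacent to a prescribed subset of them and to none of the rest. The head has the *$k$-extension property*, written $C_k$, if every query has such a witness.

Anonymous (2027) proposed this property as a measure of the expressive power of attention. That paper shows that $C_k$ forces dimension $d\ge k$, and that independent Gaussian embeddings of $n\ge2^{Ck}$ tokens achieve it at $d=O(k\log n)$, which is $O(k^2)$ at best. Its main technical theorem shows that Gaussian embeddings fail below $ck^2/\log k$. It conjectures that some other head achieves $O(k)$, and leaves the true exponent anywhere between 1 and 2. We prove that the exponent is 1.

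### 1.1 Our Results

**Almost Linear Dimension.** Logarithms are to base 2 throughout.

**Theorem 1.1** (restated as Theorem 4.6). *Let $k$ be sufficiently large and put $\varepsilon_k=2^{-\frac12\sqrt{\log k}}$. For every $n\ge2^{(1+\varepsilon_k)k}$ there is a head on $n$ tokens with threshold $0$, property $C_k$, and dimension*
$$d\le k\cdot2^{50\sqrt{\log k}}.$$

This improves the upper bound of Anonymous (2027, Theorem 5.4) in three ways. The dimension falls from $O(k^2)$ to $k^{1+o(1)}$. The number of tokens falls from $2^{Ck}$ to $2^{k+o(k)}$. Finally, the dimension no longer grows with $n$.

**Tournaments and Sign-Rank.** The theorem settles two related exponents.

**Corollary 1.2** (restated as Corollary 4.7). *For $k$ and $n$ as above, the least sign-rank of an $n$-vertex graph with $C_k$ is $k^{1+o(1)}$. So is the least dimension of a directed head inducing an $n$-vertex tournament with the directed $k$-extension property.*

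**The Gaussian Dimension.** We also close the logarithmic gap that Anonymous (2027) poses as a second open problem.

**Theorem 1.3** (restated as Theorem 5.1). *Let $k$ be sufficiently large. If $d\le k^2/300$, a Gaussian head on $n$ tokens has $C_k$ with probability at most $1/n$. If $d\ge86k^2$ and $n\ge2^{8k}$, it has $C_k$ with probability at least $1-1/n$.*

### 1.2 Our Techniques

**Costs and Their Tails.** Our tokens are independent, but far from Gaussian. The *cost* of a query is $-\log q$, where $q$ is the chance that a fresh token witnesses it. There are about $n^k$ queries, and each must cost somewhat less than $\log n$. We therefore want the chance of an excess cost $x$ to decay like $2^{-\lambda x}$ with $\lambda$ well above $k$. Gaussian vectors give $\lambda$ of order $d/k$.

**Sliding the Pieces.** Suppose first that witnesses and queried tokens are separate populations. Each queried token has a position on a line and independent data in a row of $3R$ blocks. The witness cuts the line into at most $2R$ intervals, and exponentially separated weights send interval $i$ to block $i+s$. The $R$ possible shifts $s$ read disjoint data, so averaging over them multiplies $\lambda$ by $R$. One step thus multiplies both the query size and $\lambda$ by $R$, but the dimension only by $3R$. We iterate about $\sqrt{\log k}$ times.

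**Deciding Who Witnesses.** In a symmetric head each token plays both roles, and the witness data of a queried token could overwhelm the score. We give each token one of polynomially many colors. A witness lists the colors that are frequent in its query, and takes a color that no queried token has listed. Exact zeros then remove the unwanted terms. Long lists are expensive in dimension, so a tree spreads the listed colors over many blocks, each of which sees only $k^{o(1)}$ of them.

**Packing Subset Sums.** For Gaussian heads, witnesses force the sums of $\lfloor k/2\rfloor$ embeddings apart. We measure distance in the norm defined by the witnesses themselves, where a volume bound loses no logarithm.

### 1.3 Other Related Work

**Sign-Rank.** Combining exact zeros with widely separated scales is a known way to bound sign-rank. Hatami et al. (2022) use it for trees of equality queries, and Göös et al. (2025) for queries of bounded support-rank. The quadratic exponents in Lemma 4.2 follow the device Strassen (1987) used to degenerate matrix multiplication.

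**Universal Sets.** Cutting a set into intervals and treating the pieces separately appears in the splitters of Naor et al. (1995). Dreier & Tucker-Foltz (2023) build graphs with $C_k$ from universal sets and a tournament, without controlling dimension. The random family in Lemma 4.3 is a variant of a cover-free family (Kautz & Singleton, 1964; Stinson et al., 2000).

**Retrieval.** Dimension $2k+1$ suffices to retrieve every $k$-subset when each subset has its own query vector (Alon et al., 1985). Here the $n$ tokens must themselves serve all of the roughly $n^k$ queries. Our packing argument follows Foucart et al. (2010). Bangachev et al. (2026) use that method to remove a factor $\log k$ from a margin bound of Weller et al. (2026).

### 1.4 Discussion

Theorems 1.1 and 1.3 show that Gaussian embeddings use $k^{1-o(1)}$ times more dimensions than necessary. The saving has a price in precision. By Proposition 5.2, any head with $C_k$, integer coordinates and dimension $k^{1+o(1)}$ has coordinates of at least $k^{1-o(1)}$ bits. We do not bound the precision of our head. The constant 50 is not optimized, and the improvement in dimension is asymptotic.

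### 1.5 Open Problems

**Linear Dimension.** We do not prove Conjecture 5.10 of Anonymous (2027), which asks for $d=O(k)$. Our recursion loses a constant factor at each level, and we know no superlinear lower bound.

**Explicit Heads.** Our construction is probabilistic. An explicit head of subquadratic dimension with polynomially many bits per coordinate would be of interest.

## 2 PRELIMINARIES

We write $[m]=\{0,\dots,m-1\}$.

### 2.1 Heads and the Extension Property

**Definition 2.1.** A *head* of dimension $d$ on a token set $V$ is a map $\varphi:V\to\mathbb R^d$. Our threshold is always $0$, so distinct tokens $z,v$ are adjacent when $\langle\varphi(z),\varphi(v)\rangle\ge0$. The head is *Gaussian* if its vectors are independent $\mathcal N(0,I_d)$. A graph has $C_k$ if, whenever $A,B$ are disjoint and $|A\cup B|\le k$, some vertex outside $A\cup B$ is adjacent to all of $A$ and none of $B$.

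A *$k$-query* is a set $X$ of $k$ tokens with signs $\sigma\in\{\pm1\}^X$. A token $z\notin X$ is a *strict witness* if $\sigma_v\langle\varphi(z),\varphi(v)\rangle>0$ for all $v\in X$. If $|V|\ge k$ and every $k$-query has a strict witness, then $C_k$ holds, because smaller queries can be padded.

**Definition 2.2.** A *directed head* gives each token two vectors $x_v,x'_v\in\mathbb R^d$, with an arc $z\to v$ for $z\ne v$ when $\langle x_z,x'_v\rangle\ge0$. The *directed $k$-extension property* asks, for $A,B$ as above, for a vertex outside $A\cup B$ with arcs to all of $A$ and from all of $B$. The *sign-rank* of a graph is the least rank of a real matrix without zero entries that is positive on edges and negative on non-edges, the diagonal signs being free.

**Fact 2.3** (Anonymous, 2027, Theorem 5.4, Proposition 3.3 and Remark 5.11; see Bonato, 2009, for the vertex count). *Let $k\ge2$. A graph with $C_k$ has at least $2^k+k$ vertices and sign-rank at least $k$. A head with $C_k$ has dimension at least $k$. So does a directed head inducing a tournament with the directed $k$-extension property.*

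### 2.2 Exponential Means and Packing

For a nonnegative random variable $c$ and $\lambda>0$, put
$$\mathcal E_\lambda(c)=\lambda^{-1}\log\mathbb E\,2^{\lambda c}.$$
This is nondecreasing in $\lambda$ and additive over independent summands. It satisfies $\mathcal E_\lambda(ac)=a\,\mathcal E_{a\lambda}(c)$ for $a>0$. Markov's inequality gives
$$\Pr[c>\mathcal E_\lambda(c)+x]\le2^{-\lambda x}.\tag{1}$$

**Fact 2.4** (Finner, 1992). *Let $f_1,\dots,f_m$ be nonnegative functions of independent random variables, and suppose each variable is an argument of at most $\Delta\ge1$ of the functions. Then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^\Delta)^{1/\Delta}$. Taking $f_j=2^{\lambda c_j}$ gives $\mathcal E_\lambda(\sum_jc_j)\le\sum_j\mathcal E_{\Delta\lambda}(c_j)$.*

**Fact 2.5** (see Foucart & Rauhut, 2013). *For $g\sim\mathcal N(0,I_d)$ and $x>0$, $\Pr[\|g\|>\sqrt d+x]\le e^{-x^2/2}$. In any norm on $\mathbb R^d$, a ball of radius $\rho$ contains at most $(1+2\rho/\delta)^d$ points at pairwise distance at least $\delta$.*

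## 3 SLIDING RULES

We first treat witnesses, called probes, separately from queried tokens, called keys.

**Definition 3.1.** A *rule* consists of a distribution of probes $\omega$, a distribution of keys $\xi$, and a measurable function $\chi(\omega,\xi)\in\{-1,0,1\}$. It has *dimension $b$* if any finitely many probes and keys can be given vectors $w(\omega),p(\xi)\in\mathbb R^b$ such that
$$\operatorname{sign}\langle w(\omega),p(\xi)\rangle=\chi(\omega,\xi)\quad\text{whenever }\chi(\omega,\xi)\ne0.$$
The *cost* of independent keys $\xi_1,\dots,\xi_m$ with fixed signs $\sigma_1,\dots,\sigma_m$ is the random variable
$$c=-\log\Pr_\omega[\chi(\omega,\xi_i)=\sigma_i\text{ for all }i].$$

All cost bounds below hold for every choice of signs. In the *Gaussian rule* of dimension $b$, probes and keys are $\mathcal N(0,I_b)$ vectors and $\chi$ is the sign of their inner product.

**Lemma 3.2** (Gaussian cost; proved in Appendix A). *Let $m,\lambda\ge1$, $0<\eta\le1$ and $b\ge6m^2/\eta^2+10\lambda m/\eta$. The cost of $m$ keys in the Gaussian rule of dimension $b$ satisfies $\mathcal E_\lambda(c)\le(1+\eta)m$.*

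**Definition 3.3.** Fix an integer $r\ge4$ and put $R=2^r$. Let $\mathcal A_0$ be the Gaussian rule of dimension $16R^8$. The rule $\mathcal A_{j+1}$ is built from $\mathcal A_j$ by independent choices.

- A key consists of a uniform *position* $a\in[0,1]$ and keys $\xi^i$ of $\mathcal A_j$ for $i\in[3R]$.
- A probe consists of a uniform $\nu\in[2R]$, uniform *cuts* $\theta_1,\dots,\theta_\nu\in[0,1]$, a uniform *shift* $s\in[R]$, and probes $\omega^i$ of $\mathcal A_j$ for $i\in[3R]$.

The value of the rule is $0$ if $a$ equals a cut. Otherwise it is the value of $\mathcal A_j$ at $(\omega^i,\xi^i)$, where $i=s+\#\{l:\theta_l<a\}$.

**Proposition 3.4** (proved in Appendix A). *The rule $\mathcal A_j$ has dimension $16R^8(3R)^j$. For $1\le m\le R^{j+3}$, the cost of $m$ keys satisfies*
$$\mathcal E_{R^j}(c)\le m+(j+1)(m/R+2r).$$

## 4 A SYMMETRIC HEAD OF ALMOST LINEAR DIMENSION

In this section $k$ is sufficiently large, and
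$$r=\lceil\sqrt{\log k}\rceil,\qquad R=2^r,\qquad Y=R^{3r},\qquad t=R^8.$$
Then $k\le R^r\le R^2k$. The elements of $[Y]$ are called *colors*.

### 4.1 Routing Pairs of Colors

Consider the tree whose nodes at depth $i$ are the sequences $u\in[2R-1]^i$, for $0\le i\le r$. Each internal node $u$ will carry a labeling $h_u:[Y]\to[R]$. The *path* of a pair of colors $(y,s)$ starts at the root and moves from $u$ to its child numbered $h_u(y)+h_u(s)$.

For $u$ at depth $i$, let $H_u(y)\in[R]^i$ list the labels of $y$ at the proper ancestors of $u$, from the root down. The path of $(y,s)$ visits $u$ exactly when $H_u(y)+H_u(s)=u$.

**Lemma 4.1** (spreading; proved in Appendix A). *There are labelings with the following properties.*

1. *For every node $u$ at depth $i$, the map $H_u$ takes each value at most $2Y/R^i$ times.*
2. *Let $0\le l\le r$ and let $D$ be a set of at most $R^{l+1}$ colors. For all but at most $2rY/R$ colors $s$, each node at depth $l$ lies on the path of $(y,s)$ for at most $R^7$ colors $y\in D$.*

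Fix such labelings. The next lemma lets an inner product follow a path.

**Lemma 4.2** (priorities; proved in Appendix A). *There are real numbers $\Phi_u(y)$ with the following property. If $u$ lies on the path of $(y,s)$, and $u'$ is neither $u$ nor a descendant of $u$, then $\Phi_u(y)+\Phi_u(s)>\Phi_{u'}(y)+\Phi_{u'}(s)$.*

### 4.2 Assigning the Roles

At each node, a token acts as a probe toward a short list of colors.

**Lemma 4.3** (addressing; proved in Appendix A). *There is $N=O(t^3\log Y)$ with the following property. Suppose each token $z$ has a color $y_z$, a set $D_z\subseteq[Y]\setminus\{y_z\}$ of size at most $t$, a vector $p_z\in\mathbb R^b$, and vectors $w_z(y)\in\mathbb R^b$ for $y\in D_z$. Then there are vectors $\psi(z)\in\mathbb R^{Nb}$ such that, whenever $y_z\notin D_v\cup\{y_v\}$:*

1. *If $y_v\in D_z$, then $\langle\psi(z),\psi(v)\rangle$ is a positive multiple of $\langle w_z(y_v),p_v\rangle$.*
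2. *If $y_v\notin D_z$ and all the vectors $w_z(y),w_v(y)$ vanish, then $\langle\psi(z),\psi(v)\rangle$ is a positive multiple of $\langle p_z,p_v\rangle$.*

### 4.3 The Construction

**Definition 4.4.** A *plan* is a partial map from colors to $[r]$ whose domain has size at most $k/R$. Each of $n$ tokens $z$ draws the following *data*, all independently:

- a uniform color $y_z$ and a uniform plan $\pi_z$;
- for each internal node $u$ at depth $l$, a key $\xi_{z,u}$ and probes $\omega_{z,u,y}$, $y\in[Y]$, of the rule $\mathcal A_{r+2-l}$;
- for each leaf $u$, a standard Gaussian vector $g_{z,u}$ of dimension $16R^{18}$.

The *station* of a color $y\in\operatorname{dom}\pi_z$ is the node at depth $\pi_z(y)$ on the path of $(y,y_z)$. Let $D_{z,u}$ be the set of colors whose station is $u$ or an ancestor of $u$. If $y_z\in\operatorname{dom}\pi_z$, or if some $|D_{z,u}|>t$, replace $\pi_z$ by the empty plan, so that every $D_{z,u}$ is empty.

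At each node $u$, apply Lemma 4.3 with the sets $D_{z,u}$ and the following vectors, and call the result $\psi_u(z)$.

- At an internal node, represent the finitely many probes and keys as in Definition 3.1, and put $p_z=p(\xi_{z,u})$. Put $w_z(y)=w(\omega_{z,u,y})$ if $u$ is the station of $y$, and $w_z(y)=0$ otherwise.
- At a leaf, put $p_z=g_{z,u}$ and $w_z(y)=0$.

The head is
$$\varphi(z)=\bigoplus_u\Lambda^{\Phi_u(y_z)}\psi_u(z).$$
By Lemma 4.2 and finiteness, we can and do choose $\Lambda$ so large that the following holds for all $z,v$.

$(*)$ If $u$ lies on the path of $(y_v,y_z)$, and $\langle\psi_u(z),\psi_u(v)\rangle$ is nonzero while the corresponding products at all proper descendants of $u$ vanish, then $\langle\varphi(z),\varphi(v)\rangle$ has the sign of $\langle\psi_u(z),\psi_u(v)\rangle$.

**Proposition 4.5** (proved in Appendix A). *Fix a $k$-query $(X,\sigma)$. There are events $W_z$, $z\notin X$, such that $W_z$ implies that $z$ is a strict witness. Given the data of the tokens in $X$, these events are independent and have a common probability $q$, and*
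$$\mathcal E_{R^{r+1}}(-\log q)\le\bigl(1+O(r^2/R)\bigr)k.$$

A union bound over queries now gives the main theorem.

**Theorem 4.6** (restatement of Theorem 1.1; proved in Appendix A). *Let $k$ be sufficiently large and $\varepsilon_k=2^{-\frac12\sqrt{\log k}}$. For every $n\ge2^{(1+\varepsilon_k)k}$ there is a head on $n$ tokens with threshold $0$, property $C_k$, and dimension $d\le k\cdot2^{50\sqrt{\log k}}$.*

**Corollary 4.7** (restatement of Corollary 1.2; proved in Appendix A). *For these $k,n,d$, some $n$-vertex graph with $C_k$ has sign-rank at most $d$. Some directed head of dimension $2d$ induces an $n$-vertex tournament with the directed $k$-extension property. Neither bound can be lowered below $k$.*

## 5 TWO SOURCES OF QUADRATIC COST

The construction relies on coordinates of very different magnitudes. Gaussian coordinates cannot give the same saving.

**Theorem 5.1** (restatement of Theorem 1.3; proved in Appendix A). *Let $k$ be sufficiently large, and consider a Gaussian head of dimension $d$ on $n$ tokens.*

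1. *If $d\le k^2/300$, it has $C_k$ with probability at most $1/n$.*
2. *If $d\ge86k^2$ and $n\ge2^{8k}$, it has $C_k$ with probability at least $1-1/n$.*

Short integers cannot give it either.

**Proposition 5.2** (proved in Appendix A). *Let $k\ge2$ and $p\ge0$. If a head with $C_k$ has integer coordinates of absolute value at most $2^p$, then $d\,(p+\log k)=\Omega(k^2)$.*

## AI use statement

The results, proofs and text of this paper were produced by Claude (Anthropic). They have not been independently verified.

## Reproducibility statement

There are no experiments. The imported results are Facts 2.3 to 2.5, and Appendix A proves all other numbered claims.

## A DEFERRED PROOFS

**Proof of Lemma 3.2.** Let $G$ be the Gram matrix of the unit vectors $\sigma_i\xi_i/\|\xi_i\|$. These are independent and uniform on the sphere, so $G$ is almost surely nonsingular. Let $\mu_1,\dots,\mu_m$ be its eigenvalues and $\mu$ the least of them. The trace is $m$, so $\mu\le1$ and $\det G\le1$.

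The quantity $2^{-c}$ is the measure of the positive orthant under $\mathcal N(0,G)$. That law has density at least $(2\pi)^{-m/2}e^{-\|v\|^2/(2\mu)}$ at $v$, so $2^{-c}\ge2^{-m}\mu^{m/2}$.

Put $x=\ln(1/\mu)$. Then
$$\ln\frac1{\det G}=\sum_i(\mu_i-1-\ln\mu_i)\ge e^{-x}-1+x\ge\frac\eta2(x-\eta).$$
The first inequality holds because every summand is nonnegative. For the second, $e^{-x}-1+x$ is nonnegative and has derivative at least $1-e^{-\eta}\ge\eta/2$ on $x\ge\eta$. Since $1/(2\ln2)<3/4$, we obtain
$$c\le m+\frac{mx}{2\ln2}\le m+\frac34\eta m+\frac m\eta\log\frac1{\det G}.\tag{2}$$

By Gram–Schmidt and rotation invariance, $\det G=\prod_{i=1}^{m-1}\beta_i$ with independent $\beta_i\sim\mathrm{Beta}(\frac{b-i}2,\frac i2)$. Let $p=\lceil\lambda m/\eta\rceil$. Then $2m+4p\le10\lambda m/\eta\le b$, so
$$\mathbb E\beta_i^{-p}=\prod_{j=1}^p\Bigl(1+\frac{i}{b-i-2j}\Bigr)\le e^{2pi/b}.$$
Hence $\mathcal E_p(\log(1/\det G))\le(m^2/b)\log e\le\eta^2/4$. As $\lambda m/\eta\le p$, the last term of (2) contributes at most $\eta m/4$ to $\mathcal E_\lambda(c)$. □

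**Proof of Proposition 3.4.** We use induction on $j$. The case $j=0$ is Lemma 3.2 with $\lambda=1$ and $\eta=1/R$. Assume the statement for $j$.

*Dimension.* Take finitely many probes and keys of $\mathcal A_{j+1}$, and represent their components by vectors for $\mathcal A_j$. We use $3R$ blocks. A key puts $\Lambda^{ia}p(\xi^i)$ in block $i$. A probe with sorted cuts $\theta_{(1)}\le\dots\le\theta_{(\nu)}$ puts $\Lambda^{-\theta_{(1)}-\dots-\theta_{(l)}}w(\omega^{s+l})$ in block $s+l$ for $0\le l\le\nu$, and zero elsewhere. The inner product is
$$\Lambda^{sa}\sum_{l=0}^\nu\Lambda^{\sum_{i\le l}(a-\theta_{(i)})}\,\langle w(\omega^{s+l}),p(\xi^{s+l})\rangle .$$
If $a$ is not a cut, the exponent has its unique maximum at $l=\#\{i:\theta_i<a\}$. If the value of the rule is nonzero, that term is nonzero and has the required sign. One large $\Lambda$ serves all of the finitely many pairs.

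*Choosing the pieces.* Take $m\le R^{j+4}$ keys and order them by position. Put $L=R^{j+3}/2$ and $\nu=\lfloor(m-1)/L\rfloor<2R$. For $1\le i\le\nu$, select the longest of the $L$ gaps between the positions of ranks $(i-1)L+1$ and $iL+1$. The selected gaps split the keys into nonempty consecutive pieces $X_0,\dots,X_\nu$, each of size at most $2L=R^{j+3}$. The pieces depend only on the positions.

If $\nu\ge1$, let $\delta$ be the least length of an interval containing $L+1$ positions. Each selected gap has length at least $\delta/L$. Put $c_{\rm cut}=\nu\log(L/\delta)$, with $c_{\rm cut}=0$ if $\nu=0$.

Let $c_{s,i}$ be the cost in $\mathcal A_j$ of the keys $\xi_v^{s+i}$, $v\in X_i$. A probe has exactly $\nu$ cuts, the $i$th lying in the $i$th selected gap, with probability at least $2^{-c_{\rm cut}}/(2R)$. Given this and the shift $s$, it produces the required signs with probability $\prod_i2^{-c_{s,i}}$. The inequality of arithmetic and geometric means, applied over $s$, gives
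$$c\le(r+1)+c_{\rm cut}+\frac1R\sum_{s\in[R]}\sum_{i=0}^\nu c_{s,i}.\tag{3}$$

*The shifts.* Condition on the positions. Each component $\xi_v^l$ occurs in at most one $c_{s,i}$, since $v$ determines $i$ and then $l$ determines $s$. So the $c_{s,i}$ are independent. By induction, the conditional value of $\mathcal E_{R^{j+1}}$ on the last term of (3) is
$$\frac1R\sum_{s,i}\mathcal E_{R^j}(c_{s,i})\le m+(j+1)\bigl(m/R+2r(\nu+1)\bigr).\tag{4}$$
The right side does not depend on the positions.

*The cuts.* Suppose $\nu\ge1$. If $\delta\le x$, some position has $L$ others within distance $x$ to its right. This has probability at most $m^{L+1}x^L\le(m^2x)^L$. Thus $Z=1/(m^2\delta)$ satisfies $\Pr[Z\ge x]\le x^{-L}$, and $\mathbb EZ^p\le L/(L-p)\le2$ for $0<p\le L/2$. We may take $p=\nu R^{j+1}$, since $2R^{j+2}\le L/2$. Therefore
$$\mathcal E_{R^{j+1}}(c_{\rm cut})\le\nu\log(Lm^2)+1\le\nu\log(2Lm^2)\le3\nu r(j+4).$$
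The final bound also holds for $\nu=0$. Together with (3) and (4), it yields
$$\mathcal E_{R^{j+1}}(c)\le m+(j+1)(m/R+2r)+(r+1)+\nu r(5j+14).$$
Here $r+1\le2r$. Also $\nu\le2m/R^{j+3}$, and $2r(5j+14)\le R^{j+2}$ for $r\ge4$. The last term is therefore at most $m/R$, which completes the induction. □

**Proof of Lemma 4.1.** Choose all labels independently and uniformly. We show that each part fails with probability $o(1)$.

*Part 1.* For $u$ at depth $i$ and $\alpha\in[R]^i$, the size of $H_u^{-1}(\alpha)$ is binomial with mean $Y/R^i\ge R^{2r}$. By Chernoff's bound it exceeds twice its mean with probability at most $\exp(-R^{2r}/3)$. There are at most $(r+1)(2R^2)^r$ pairs $(u,\alpha)$, so a union bound suffices.

*Part 2.* Fix $l$ and $D$, and put $\tau_i=8^iR^{l+4-i}$ for $0\le i\le l$. Then $|D|\le\tau_0$, $\tau_l\le R^7$, and every $\tau_i\ge R^4$.

For $i<l$, a *bucket* at depth $i$ is a pair $(u,\alpha)$ with $u$ at depth $i$ and $\alpha\in[R]^i$. Its *content* is $\{y\in D:H_u(y)+\alpha=u\}$. Call it *bad* if its content has at most $\tau_i$ elements and $h_u$ is constant on some $\tau_{i+1}$ of them.

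Condition on the labels at depths less than $i$, which determine the contents. Buckets with the same $u$ have disjoint contents, so the buckets at depth $i$ are bad independently. Each is bad with probability at most
$$R\binom{\tau_i}{\tau_{i+1}}R^{-\tau_{i+1}}\le R\,(e/8)^{\tau_{i+1}}\le R\,2^{-\tau_{i+1}}.$$
There are at most $(2R^2)^i$ buckets, so these probabilities sum to at most $2^{3r^2-\tau_{i+1}}\le2^{-\tau_{i+1}/2}$. Put $J=\lceil R^{i-1}\rceil$. By independence, $J$ or more buckets are bad with probability at most
$$2^{-J\tau_{i+1}/2}\le2^{-R^{l+2}}.$$

There are at most $(Y+1)^{R^{l+1}}\le2^{4r^2R^{l+1}}$ choices of $D$, and $r^2=o(R)$. So with probability $1-o(1)$, for all $l$, $D$ and $i<l$, at most $R^{i-1}$ buckets at depth $i$ are bad.

Assume this and part 1. Discard a color $s$ if $(u,H_u(s))$ is a bad bucket for some $u$. At most $\sum_{i<l}R^{i-1}\cdot2Y/R^i\le2rY/R$ colors are discarded. For any other $s$, the colors $y\in D$ whose path with $s$ visits $u$ form the content of $(u,H_u(s))$, which is not bad. By induction on $i$, each node at depth $i\le l$ receives at most $\tau_i$ colors. □

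**Proof of Lemma 4.2.** Put $\delta=1/(8R^2)$. For $u$ at depth $l$, define
$$\Phi_u(y)=\sum_{i=1}^{l}\delta^i\Bigl(4R^2-\bigl(u_i-2H_u(y)_i\bigr)^2\Bigr).$$
Each bracket lies in $(0,4R^2]$. Writing $h=H_u(y)_i$ and $h'=H_u(s)_i$, the coefficient of $\delta^i$ in $\Phi_u(y)+\Phi_u(s)$ is
$$8R^2-2(u_i-h-h')^2-2(h-h')^2 .$$
If $u'$ is a proper ancestor of $u$, its sum omits some positive terms and is smaller.

Otherwise let $i$ be the first index at which $u$ and $u'$ differ. The earlier coefficients agree, and so do $h$ and $h'$ at index $i$. Since $u_i=h+h'\ne u'_i$, the $i$th term for $u$ is larger by at least $2\delta^i$. The later terms for $u'$ total at most $8R^2\delta^{i+1}/(1-\delta)<2\delta^i$. □

**Proof of Lemma 4.3.** We use a family $\mathcal F$ of maps $f:[Y]\to\{0,1,2\}$ with the following property. For any two distinct colors with prescribed values in $\{1,2\}$, and any set of at most $2t$ other colors, some $f\in\mathcal F$ takes the prescribed values and vanishes on that set.

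To find one, let a random $f$ take each of the values 1 and 2 with probability $1/(8t)$, independently at each color. It meets a given requirement with probability at least $(8t)^{-2}(1-\frac1{4t})^{2t}\ge1/(128t^2)$. There are at most $4(Y+1)^{2t+2}$ requirements, so $N=O(t^3\log Y)$ independent maps meet them all with positive probability.

The vector $\psi(z)$ has one block for each $f\in\mathcal F$, equal to

- $w_z(y)$, if $f(y_z)=1$ and some $y\in D_z$ has $f(y)=2$ with $f=0$ on $D_z\setminus\{y\}$;
- $p_z$, if $f(y_z)=2$ and $f=0$ on $D_z$;
- zero otherwise.

For part 1, suppose the blocks of $z$ and $v$ at $f$ are both nonzero. Then $f(y_v)\ne0$. Since $y_v\in D_z$, the block of $z$ must be $w_z(y_v)$, and $f(y_v)=2$. The block of $v$ is then $p_v$. So every block contributes either $0$ or $\langle w_z(y_v),p_v\rangle$. The set $(D_z\setminus\{y_v\})\cup D_v$ contains neither $y_z$ nor $y_v$, so some $f$ vanishes on it and has $f(y_z)=1$, $f(y_v)=2$. That block contributes the latter value.

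For part 2, every block contributes $0$ or $\langle p_z,p_v\rangle$. Some $f$ has $f(y_z)=f(y_v)=2$ and vanishes on $D_z\cup D_v$, and its block contributes the latter value. □

**Proof of Proposition 4.5.** Condition on the colors and plans of the tokens in $X$. Their keys and Gaussian vectors remain independent. Our bound will be uniform in this conditioning, and so will also hold without it.

*The plan.* Let $X_y$ be the set of tokens of $X$ with color $y$. Call $y$ and the tokens in $X_y$ *heavy* if $|X_y|>R$, and *light* if $1\le|X_y|\le R$. For heavy $y$, define $\pi(y)=l$ by
$$R^{r-l-1}<|X_y|\le R^{r-l}.$$
There are at most $k/R$ heavy colors, so $\pi$ is a plan. Put $D_l=\pi^{-1}(l)$ for $l<r$, and let $D_r$ be the set of light colors. Since $k\le R^r$, we have $|D_l|\le R^{l+1}$ for every $l\le r$.

*The colors available to a witness.* Let $S$ be the set of colors $s$ such that

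- no token of $X$ has color $s$, or has $s$ in the domain of its plan, and
- the conclusion of Lemma 4.1(2) holds for $s$ with every pair $(l,D_l)$.

At most $k+k^2+2r(r+1)Y/R$ colors are excluded. Since $Y\ge k^3$, we have $|S|\ge Y/2$ for large $k$.

For each $s\in S$ we partition $X$ into *groups*, each attached to a node. A heavy class $X_y$ is a group, attached to the node at depth $\pi(y)$ on the path of $(y,s)$. For each leaf $u$, the light tokens $v$ for which the path of $(y_v,s)$ ends at $u$ form a group attached to $u$, if there are any. A leaf group has at most $R^7\cdot R=R^8$ tokens.

*The event.* Let $W_z$ be the event that $z$ draws the plan $\pi$ and a color $s\in S$, and that for the groups of this $s$:

- $\chi(\omega_{z,u,y},\xi_{v,u})=\sigma_v$ for each $v$ in a heavy group $X_y$ attached to $u$;
- $\operatorname{sign}\langle g_{z,u},g_{v,u}\rangle=\sigma_v$ for each $v$ in a group attached to a leaf $u$.

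This event depends only on the data of $z$ and of $X$, in the same way for every $z$. That gives the conditional independence and the common probability $q$.

*On $W_z$, the token $z$ is a strict witness.* We have $s\notin\operatorname{dom}\pi$ and $|D_{z,u}|\le rR^7\le t$ for all $u$, so the plan of $z$ is not replaced. Also $s\notin D_{v,u}\cup\{y_v\}$ for all $v\in X$ and all $u$. Hence Lemma 4.3 applies to the pair $z,v$ at every node.

Let $v$ be heavy, with its group attached to $u$, which is the station of $y_v$. By Lemma 4.3(1), $\langle\psi_u(z),\psi_u(v)\rangle$ has sign $\sigma_v$. At every proper descendant $u'$ of $u$ we have $y_v\in D_{z,u'}$ and $w_z(y_v)=0$, so the product there vanishes. Property $(*)$ now shows that $\langle\varphi(z),\varphi(v)\rangle$ has sign $\sigma_v$.

If $v$ is light, Lemma 4.3(2) gives the sign $\sigma_v$ at its leaf, and $(*)$ applies again.

*The probability.* For $s\in S$ and one of its groups $G$, let $c_{s,G}$ be the cost of $G$ in the rule at its node. At a leaf $u$ this is the Gaussian rule, with keys $g_{v,u}$. Let $P$ be the number of plans, so that
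$$\log P\le(k/R)\log(rY+1)=O(r^2k/R).$$
For a fixed $s$, different groups use independent probes. Hence $q=(PY)^{-1}\sum_{s\in S}\prod_G2^{-c_{s,G}}$. The inequality of arithmetic and geometric means gives
$$-\log q\le1+\log P+\frac1{|S|}\sum_uZ_u,\tag{5}$$
where $Z_u$ is the sum of $c_{s,G}$ over the pairs $(s,G)$ attached to $u$. The variables $Z_u$ are independent, because $Z_u$ depends only on keys at $u$.

Let $u$ have depth $l$. The key of $v$ at $u$ occurs in at most one term of $Z_u$ for each $s$, and only if $H_u(s)=u-H_u(y_v)$. By Lemma 4.1(1), it occurs in at most $\Delta=2Y/R^l$ terms. With $\lambda=R^{r+1}$,
$$\Delta\lambda/|S|\le4R^{r+1-l}\le R^{r+2-l}.$$
Fact 2.4 therefore gives
$$\mathcal E_\lambda\bigl(Z_u/|S|\bigr)\le\frac1{|S|}\sum_{(s,G)\text{ attached to }u}\mathcal E_{R^{r+2-l}}(c_{s,G}).\tag{6}$$

A heavy group at depth $l$ has size $m$ with $R<m\le R^{r-l}$. By Proposition 3.4 with $j=r+2-l$, its term in (6) is at most
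$$m+(r+3)(m/R+2r)\le m\bigl(1+(r+3)(2r+1)/R\bigr).$$
A leaf group has size $m\le R^8$. Lemma 3.2 applies with exponent $R^2$ and $\eta=1/R$, since $6R^{18}+10R^{11}\le16R^{18}$. It bounds the term by $m(1+1/R)$.

For each $s$ the group sizes sum to $k$. Summing (6) over $u$ thus gives at most $(1+O(r^2/R))k$. Substituting in (5) completes the proof. □

**Proof of Theorem 4.6.** Use the head of Definition 4.4 on the tokens $1,\dots,n$.

*Dimension.* There are at most $(2R)^l$ nodes at depth $l$, so
$$d\le N\Bigl(\sum_{l<r}(2R)^l\,16R^8(3R)^{r+2-l}+(2R)^r\,16R^{18}\Bigr)\le16(r+1)NR^{18}(3R)^{r+2}.$$
We have $N=O(r^2R^{24})$, $3^r\le R^{1.6}$ and $R^r\le R^2k$. For large $k$ it follows that $d\le R^{48}k\le k\cdot2^{50\sqrt{\log k}}$.

*Witnesses.* Fix a $k$-query $(X,\sigma)$. Since $R^{r+1}\ge Rk$, Proposition 4.5 and (1) show that, except with probability $n^{-4k}$,
$$-\log q\le\bigl(1+O(r^2/R)\bigr)k+\frac4R\log n .$$
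Now $k\le(\log n)/(1+\varepsilon_k)$, and $r^2/R=o(\varepsilon_k)$ because $\varepsilon_k\ge R^{-1/2}$. For large $k$ this gives
$$\log(qn)\ge\tfrac12\varepsilon_k\log n\ge\tfrac12\sqrt{\log n},$$
where the last step uses $\varepsilon_k\ge k^{-1/2}\ge(\log n)^{-1/2}$.

Let $I_X$ be a longest run of consecutive tokens outside $X$. Its length is at least $(n-k)/(k+1)\ge n/(2k)$. Given data of $X$ for which the bound on $q$ holds, the probability that no $W_z$ with $z\in I_X$ occurs is at most
$$\exp\Bigl(-\frac{qn}{2k}\Bigr)\le\exp\Bigl(-\frac{2^{\frac12\sqrt{\log n}}}{2\log n}\Bigr)\le n^{-4k},$$
since $k\le\log n$ and $k$ is large.

There are at most $(2n)^k$ queries, and $2(2n)^kn^{-4k}\le1/n$. So with probability at least $1-1/n$, every $k$-query $(X,\sigma)$ has a strict witness in $I_X$. □

**Proof of Corollary 4.7.** Take a head in which every $k$-query has a strict witness in $I_X$. A small generic perturbation preserves these witnesses and makes all inner products nonzero. The Gram matrix then shows that the graph has sign-rank at most $d$.

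For the tournament, put $x_v=(v\varphi(v),-\varphi(v))$ and $x'_v=(\varphi(v),v\varphi(v))$. Then
$$\langle x_z,x'_v\rangle=(z-v)\langle\varphi(z),\varphi(v)\rangle .$$
This is antisymmetric and nonzero for $z\ne v$, so it defines a tournament. For each $v\in X$, the sign of $z-v$ is the same for all $z\in I_X$. Any prescribed orientation of the arcs between $z\in I_X$ and $X$ therefore corresponds to one sign vector $\sigma$, and that query has a witness in $I_X$. The lower bounds are Fact 2.3. □

**Proof of Theorem 5.1, part 1.** By Fact 2.3 we may assume $n\ge2^k$. Put $j=\lfloor k/2\rfloor$, $\rho=n^{1/j}\ge4$ and $\eta=\rho^{-12}$. Write $x_v$ for the embeddings and $\hat x_v$ for their normalizations. They span $\mathbb R^d$ almost surely, so
$$\|x\|_*=\max_z|\langle\hat x_z,x\rangle|$$
is a norm. For a set $X$ of $j$ tokens, put $S_X=\sum_{v\in X}x_v$. Call $X$ *typical* if

- $\|S_X\|_*\le4\log n$, and
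- for each $z\notin X$, fewer than $j/4$ tokens $v\in X$ have $|\langle\hat x_z,x_v\rangle|<\eta$.

*Most sets are typical.* Given $x_z$, the product $\langle\hat x_z,S_X\rangle$ is a centered Gaussian of variance at most $j$, plus $\|x_z\|$ if $z\in X$. Since $\log n\ge2j$, the Gaussian exceeds $2\log n$ in absolute value with probability at most $2n^{-4}$. Since $\sqrt d\le\log n$, Fact 2.5 gives $\Pr[\|x_z\|>2\log n]\le n^{-4}$. So the first condition fails with probability at most $3n^{-3}$.

For $z\notin X$, the products $\langle\hat x_z,x_v\rangle$ with $v\in X$ are independent standard Gaussians. Each lies in $(-\eta,\eta)$ with probability at most $\eta$. So the second condition fails with probability at most $n2^j\eta^{j/4}\le n^{-3/2}$.

By Markov's inequality, at least half of the $j$-sets are typical, except with probability $4n^{-3/2}\le1/n$. We show that $C_k$ fails whenever at least half are typical.

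*Packing.* A given $j$-set shares $j/2$ or more elements with at most $2^jn^{j/2}$ of the $j$-sets. Greedy selection therefore gives at least
$$\frac{\frac12\binom nj}{2^jn^{j/2}}\ge\frac12\Bigl(\frac{\sqrt n}{2j}\Bigr)^j\ge n^{j/4}=\rho^{j^2/4}$$
typical sets whose pairwise intersections have size less than $j/2$.

Let $X,X'$ be two of them, and suppose $C_k$ holds. Some $z\notin X\cup X'$ is adjacent to all of $X$ and none of $X'\setminus X$. Then
$$\|S_X-S_{X'}\|_*\ge\langle\hat x_z,S_X-S_{X'}\rangle\ge\sum_{v\in X\setminus X'}\langle\hat x_z,x_v\rangle\ge\eta j/4 .$$
By Fact 2.5 and $(\log n)/j=\log\rho\le\rho$,
$$\rho^{j^2/4}\le\Bigl(1+\frac{32\log n}{\eta j}\Bigr)^d\le(1+32\rho^{13})^d\le\rho^{16d}.$$
Thus $d\ge j^2/64$, which exceeds $k^2/300$ for large $k$, a contradiction. □

**Proof of Theorem 5.1, part 2.** Apply Lemma 3.2 with $m=k$, $\eta=1$ and $\lambda=8k$, which requires $d\ge86k^2$. By (1), a fixed $k$-query has cost at most $2k+\frac12\log n\le\frac34\log n$, except with probability $n^{-4k}$. Given that bound, all $n-k\ge n/2$ other tokens fail to witness it with probability at most $\exp(-n^{1/4}/2)$. This is at most $n^{-4k}$ for large $k$. A union bound over at most $(2n)^k$ queries finishes the proof. □

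**Proof of Proposition 5.2.** Let $X,X'$ be distinct sets of $j=\lfloor k/2\rfloor$ tokens. Some token is adjacent to all of $X\setminus X'$ and none of the nonempty set $X'\setminus X$. Its vector has positive inner product with $\sum_{v\in X}\varphi(v)-\sum_{v\in X'}\varphi(v)$. So all $\binom nj$ subset sums are distinct.

Each coordinate of such a sum takes at most $k2^p+1$ values. Hence $(k2^p+1)^d\ge(n/j)^j$, and the claim follows from $n\ge2^k$. □
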